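\documentclass[twoside,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\FrakA}{\mathfrak{A}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\InfEx}{\mathbf{InfEx}}
\newcommand{\TxtEx}{\mathbf{TxtEx}}
\newcommand{\embedsFin}{\hookrightarrow_{\mathrm{fin}}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\range}{range}

\title[Learning Equivalence Structures]{Learning Equivalence Structures:\\ Finite Patterns and Exact Oracle Bounds}
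\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fokina, K\"otzing, and San Mauro characterized the families of equivalence structures without infinite classes that can be learned in the limit from informant. They deduced that $\mathbf{0}''$ learns every such family that is uniformly enumerable, and asked whether $\mathbf{0}'$ is enough.

We give a combinatorial characterization that holds for all families of equivalence structures, for informants and for texts, and relative to every oracle. It implies that the learning power of an oracle determines, and is determined by, the degree of its jump. It also settles the question: the oracles that learn all learnable uniformly enumerable families, infinite classes included, are exactly the high ones. If the enumeration may have repetitions, the exact condition on the oracle $X$ is $X'\geq_T\emptyset'''$. Finally, we find the corresponding exact bounds for arbitrary structures. In particular, we answer a question of Bazhenov and San Mauro by giving two computable graphs that are learnable with oracle $X$ if and only if $X\geq_T\emptyset'$.
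\end{abstract}

\maketitle

\section{Introduction}

Suppose that a countable set has been divided into classes, and that a learner is told, one pair at a time, which elements belong together and which do not. After each piece of data it guesses the isomorphism type of the partition, and it succeeds if its guesses settle on a correct one. This is explanatory learning from informant, $\InfEx_{\cong}$. If only the related pairs are reported, it is learning from text, $\TxtEx_{\cong}$. We want to know which families of equivalence structures can be learned, and how much computational power the learner needs.

Learning in the limit is due to Gold~\cite{Gold}, and was applied to structures by Glymour~\cite{Gly} and by Martin and Osherson~\cite{MO}. The case of equivalence structures was studied by Fokina, K\"otzing, and San Mauro~\cite{FKS}. Their main theorem characterizes learnability by a condition called finite separability, provided that no structure has an infinite class. Under the same proviso they showed that $\mathbf{0}''$ learns every learnable uniformly enumerable family. They also showed that computable learners do not, and left the case of $\mathbf{0}'$ open.

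Later work turned to arbitrary structures. Bazhenov, Fokina, and San Mauro~\cite{BFS} proved that a countable family is learnable from informant if and only if each member is singled out by an infinitary $\Sigma_2$ sentence; a similar result appears in~\cite{MO}. There is a version for texts~\cite{BFRSV} and a formulation by back-and-forth relations~\cite{CR}. In this approach, learners with oracle $X$ correspond to $X$-computable infinitary sentences~\cite{BFS,BS}, and the problem remains of saying for which $X$ such sentences exist. For finite families, Bazhenov and San Mauro~\cite{BS} proved that $\mathbf{0}'$ always suffices and that $\mathbf{0}$ does not. They asked whether an intermediate degree suffices, and proposed to determine the oracles that add no learning power.

As in~\cite{FKS}, $[k_0:n_0,\dots,k_r:n_r]$ denotes the structure with $n_i$ classes of size $k_i$ for each $i$ and no other classes. Two examples show what changes in the presence of infinite classes.

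\begin{example}
The family consisting of $[\omega:1,1:\omega]$ and all $[n:1,1:\omega]$, $n\geq2$, is not learnable, although only its first member has an infinite class. A learner can confirm that a class is large, but no amount of data confirms that it is infinite.
\end{example}

\begin{example}
The pair $[\omega:1,1:\omega]$, $[\omega:2,1:\omega]$ is learnable from informant, although the two structures have the same finite classes. Only the first has a class outside which all classes are singletons. Only the second has two classes of size at least $2$.
\end{example}

These examples suggest descriptions of the following form: there are finitely many classes of prescribed sizes, finitely many further classes of at least prescribed sizes, and all remaining classes obey a common bound. We call such a description a \emph{pattern}. Our main result, Theorem~\ref{thm:main}, says that an arbitrary family of equivalence structures is learnable with oracle $X$ if and only if there is a $\Sigma^0_2(X)$ table of patterns and conjectures that identifies its members. The theorem covers texts as well, and it covers learning up to bi-embeddability or any other coarsening of isomorphism.

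A pattern is a finite object, and it is expressed by a first-order sentence. So the oracle is needed only to enumerate the table, whereas in an infinitary sentence it is also needed to enumerate the universal conditions. This has several consequences, all of which fail for arbitrary structures. An oracle $Y$ learns everything that $X$ learns if and only if $X'\leq_T Y'$ (Theorem~\ref{thm:jump}). In particular, the useless oracles are exactly the low ones, and a learnable finite family needs no oracle at all. Moreover, $\mathbf{0}''$ can be replaced in the bound of~\cite{FKS} by $\mathbf{0}'$, and indeed by any high degree. The following table gives the conditions on $X$ that are necessary and sufficient for learning from informant all learnable families of a given kind (Corollary~\ref{cor:plain} and Theorems~\ref{thm:high} and~\ref{thm:general}).

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
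\begin{tabular}{l|c|c}
families & equivalence structures & arbitrary structures\\ \hline
finite & none & $X\geq_T\emptyset'$\\
enumerable, no repetitions & $X'\geq_T\emptyset''$ & $X\geq_T\emptyset'$, $X'\geq_T\emptyset'''$\\
enumerable & $X'\geq_T\emptyset'''$ & $X\geq_T\emptyset'$, $X'\geq_T\emptyset^{(4)}$
\end{tabular}
\end{center}

The sufficiency of the condition in the upper right corner is the result of~\cite{BS} quoted above. The appearance of highness parallels the theorem of Adleman and Blum~\cite{AB} that exactly the high oracles learn all computable functions.

Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:char} contains the characterization and the bounds for equivalence structures, Section~\ref{sec:related} treats texts and bi-embeddability, and Section~\ref{sec:general} treats arbitrary structures.

\section{Learning with an Oracle}\label{sec:prelim}

Infinite structures have domain $\omega$, and until Section~\ref{sec:general} all structures are equivalence structures. An \emph{informant} for $\A=(\omega,E)$ is an infinite sequence that lists all pairs $(x,y)$, each labelled with the truth value of $xEy$. A \emph{text} for $\A$ lists exactly the pairs in $E$, possibly with pauses. We write $I[s]$ for the first $s$ entries of a sequence $I$. A \emph{learner} maps finite sequences of data to $\omega\cup\set{?}$.

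Conjectures refer to a fixed uniformly computable sequence $(\M_e)_{e\in\omega}$ that contains a copy of every computable equivalence structure. Any other uniformly computable sequence can be interleaved with it, and we assume that this has been done for the sequence in Lemma~\ref{lem:E}. This assumption serves only to provide indices for our examples. The characterization and the upper bounds do not use it.

Let $\sim$ be an equivalence relation on structures that contains isomorphism. A learner $M$ \emph{$\InfEx_\sim$-learns} a family $\FrakA$ if, for every $\A\in\FrakA$ and every informant $I$ for a copy of $\A$, the sequence $M(I[s])$ converges to some $e$ with $\M_e\sim\A$. We write $\InfEx_\sim$ for the collection of learnable families, and $X$-$\InfEx_\sim$ for those that have an $X$-computable learner. The notation for texts is analogous. We may assume that learners are total: on input $\sigma$, run a partial learner for $|\sigma|$ steps on each initial segment of $\sigma$, and return its output on the longest one where it halts, or $?$ if there is none.

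We write $\B\embedsFin\A$ if every finite substructure of $\B$ embeds into $\A$. Recall that a set is $\Sigma^0_2(X)$ if and only if it is c.e.\ in $X'$, that $X$ is \emph{high} if $X'\geq_T\emptyset''$, and that $X$ is \emph{low} if $X'\leq_T\emptyset'$.

\subsection{Two Standard Tools}

An \emph{interpretation} in $\A$ of a finite sequence $\sigma$ of data is an injection $f$, from the set of numbers mentioned in $\sigma$ into $\A$, that turns every datum of $\sigma$ into a true statement about $\A$. Such a pair $(\sigma,f)$ is a \emph{locking pair} for $M$ on $\A$ if $M(\tau)=M(\sigma)$ for every $\tau\supseteq\sigma$ that has an interpretation in $\A$ extending $f$. For a learner from text, only positive data and pauses are allowed in $\sigma$ and $\tau$.

These are the strong locking sequences of~\cite{MO,FKS}, which descend from those of Blum and Blum~\cite{BB}. The next two lemmas are standard, and we prove them in Appendix~\ref{app}. Both hold for informants and for texts, and for informants they hold in any finite relational signature.

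\begin{lemma}\label{lem:lock}
If $M$ learns $\A$ up to $\sim$, then $M$ has a locking pair on $\A$, and every such pair $(\sigma,f)$ satisfies $\M_{M(\sigma)}\sim\A$.
\end{lemma}

\begin{lemma}\label{lem:guess}
Let $R(I,e)$ be a $\Sigma^0_2(X)$ relation between infinite sequences of data and numbers. Suppose that, whenever $I$ presents a copy of some $\A\in\FrakA$, there is an $e$ with $R(I,e)$, and every such $e$ satisfies $\M_e\sim\A$. Then an $X$-computable learner learns $\FrakA$ up to $\sim$.
\end{lemma}

\section{Characterizing $X$-$\InfEx_\sim$}\label{sec:char}

\begin{definition}
A \emph{pattern} is a tuple
\[
\pi=(k_1,\dots,k_p;\ l_1,\dots,l_q;\ b),
\]
where $p,q\geq0$, the $k_i$ and $l_j$ are positive integers, $b\in\omega\cup\set{\omega}$, and $q>0$ or $b>0$. A structure \emph{realizes} $\pi$ if it has pairwise distinct classes $C_1,\dots,C_p,D_1,\dots,D_q$, called the \emph{marked} classes, such that $|C_i|=k_i$, $|D_j|\geq l_j$, and every other class has size at most $b$. The pattern is \emph{positive} if $q=0$ or $b=\omega$.
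\end{definition}

\begin{definition}\label{def:table}
A \emph{separator} for $\A\in\FrakA$ is a pattern realized by $\A$ such that every $\B\in\FrakA$ realizing it satisfies $\B\sim\A$. A \emph{table} for $\FrakA$ is a set $\Gamma$ of pairs $(\pi,e)$ such that
\begin{enumerate}
\item[(a)] every $\A\in\FrakA$ realizes the pattern of some pair in $\Gamma$;
\item[(b)] if $(\pi,e)\in\Gamma$ and $\A\in\FrakA$ realizes $\pi$, then $\M_e\sim\A$.
\end{enumerate}
A table is \emph{positive} if all its patterns are.
\end{definition}

Separators generalize those of~\cite{FKS}, and they play the role of Angluin's tell-tales~\cite{Ang}. The main task is to extract a table from a learner without having any access to the family. We do this by testing the learner on a largest structure realizing each pattern, whether or not that structure belongs to the family.

For $\pi$ as above, let $\U_\pi$ have $p$ marked classes of sizes $k_1,\dots,k_p$, then $q$ infinite marked classes, and, if $b>0$, infinitely many unmarked classes of size $b$. The \emph{core} of $\U_\pi$ consists of the finite marked classes together with $l_j$ chosen points of the $j$th infinite marked class, for each $j$. Both $\U_\pi$ and its finite core are computable uniformly in $\pi$.

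Call a structure \emph{critical} if it has at least one but only finitely many infinite classes, and the sizes of its finite classes are bounded.

\begin{lemma}\label{lem:pattern}
The following hold.
\begin{enumerate}
\item If $\B$ realizes $\pi$, then there is an embedding of $\B$ into $\U_\pi$ whose range contains the core.
\item Let $F$ be a finite substructure of $\A$. There are a pattern $\pi$ realized by $\A$ and an embedding $u$ of $F$ into the core of $\U_\pi$ such that every finite $G$ with $u(F)\subseteq G\subseteq\U_\pi$ has an embedding $v$ into $\A$ with $v\circ u=\mathrm{id}_F$. If $\A$ is not critical, $\pi$ can be chosen positive.
\item For every $\A$, the pattern in (2) can be chosen positive if $v$ is only required to be injective and to send related points to related points.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Map each $C_i$ onto the corresponding class of $\U_\pi$. Map each $D_j$ injectively into the $j$th infinite marked class so as to cover its $l_j$ chosen points. Map the other classes injectively into distinct unmarked classes.

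(2) Let $b\leq\omega$ be the supremum of the positive integers $m$ such that $\A$ has infinitely many classes of size at least $m$, with $b=0$ if there is no such $m$. Only finitely many classes of $\A$ have size greater than $b$. Mark these classes and those that meet $F$. Let $C_1,\dots,C_p$ be the finite marked classes and $D_1,\dots,D_q$ the infinite ones, and put $k_i=|C_i|$ and $l_j=|F|+1$. Since $\A$ is infinite, $q>0$ or $b>0$. This defines a pattern $\pi$ realized by $\A$. If $q>0$ and $b<\omega$, then $\A$ is critical.

Let $u$ send each $F\cap C_i$ and each $F\cap D_j$ injectively into the part of the core lying in the corresponding class of $\U_\pi$. Now let $G$ be given. Corresponding marked classes of $\U_\pi$ and $\A$ have the same cardinality, so $u^{-1}$ extends injectively, class by class, to the points of $G$ in marked classes. Finitely many unmarked classes meet $G$, each in a set of some finite size $m\leq b$. For each such $m$, infinitely many unmarked classes of $\A$ have size at least $m$. So these sets can be sent injectively into distinct unmarked classes of $\A$.

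(3) If the pattern just constructed is not positive, then $q>0$. Replace $b$ by $\omega$. The new pattern is positive, and $\A$ realizes it. Define $u$ as before, and define $v$ as before on the marked classes. Send the remaining points of $G$ injectively to unused points of the infinite class $D_1$.
\end{proof}

\begin{thm}\label{thm:main}
Let $\FrakA$ be any family of equivalence structures and let $X$ be any oracle. Then
\begin{align*}
\FrakA\in X\text{-}\InfEx_\sim&\iff\FrakA\text{ has a }\Sigma^0_2(X)\text{ table},\\
\FrakA\in X\text{-}\TxtEx_\sim&\iff\FrakA\text{ has a positive }\Sigma^0_2(X)\text{ table}.
\end{align*}
\end{thm}

\begin{proof}
$(\Rightarrow)$: Let $M$ be a total $X$-computable learner for $\FrakA$. Put $(\pi,e)$ into $\Gamma$ if $M$ has a locking pair $(\sigma,f)$ on $\U_\pi$ such that $M(\sigma)=e$ and $\range(f)$ is contained in the core. In the case of texts, use only positive patterns $\pi$. Being a locking pair on $\U_\pi$ is a $\Pi^0_1(X)$ property of $(\pi,\sigma,f)$, so $\Gamma$ is $\Sigma^0_2(X)$.

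We verify condition (a) of Definition~\ref{def:table}. Let $\A\in\FrakA$ and let $(\sigma,f)$ be a locking pair on $\A$. Apply Lemma~\ref{lem:pattern} to $F=\range(f)$, using part (2) for informants and part (3) for texts. We obtain a pattern $\pi$ realized by $\A$ and an interpretation $u\circ f$ of $\sigma$ in $\U_\pi$ with range in the core. Suppose that $\tau\supseteq\sigma$ has an interpretation $g\supseteq u\circ f$ in $\U_\pi$, and let $v$ be the map given by the lemma for $G=\range(g)$. Then $v\circ g$ extends $f$ and interprets $\tau$ in $\A$. For texts this holds because $\tau$ contains no negative data. Hence $M(\tau)=M(\sigma)$. So $(\sigma,u\circ f)$ is a locking pair on $\U_\pi$, and $(\pi,M(\sigma))\in\Gamma$.

We verify (b). Let $(\sigma,f)$ witness that $(\pi,e)\in\Gamma$, and let $\B\in\FrakA$ realize $\pi$. By Lemma~\ref{lem:pattern}(1) there is an embedding $h\colon\B\to\U_\pi$ whose range contains $\range(f)$. Then $h^{-1}\circ f$ interprets $\sigma$ in $\B$. If $g\supseteq h^{-1}\circ f$ interprets $\tau\supseteq\sigma$ in $\B$, then $h\circ g\supseteq f$ interprets $\tau$ in $\U_\pi$, and so $M(\tau)=e$. Thus $(\sigma,h^{-1}\circ f)$ is a locking pair on $\B$, and $\M_e\sim\B$ by Lemma~\ref{lem:lock}.

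\smallskip

$(\Leftarrow)$: A structure realizes $\pi$ if and only if there are pairwise disjoint finite sets $P_1,\dots,P_p,Q_1,\dots,Q_q$, with $|P_i|=k_i$ and $|Q_j|=l_j$, such that
\begin{enumerate}
\item[(i)] any two points in the same set are related;
\item[(ii)] no two points in different sets are related, and no point of any $P_i$ is related to a point outside $P_i$;
\item[(iii)] if $b<\omega$, there are no $b+1$ distinct points outside these sets that are related to each other and unrelated to all points of $Q_1\cup\dots\cup Q_q$.
\end{enumerate}
Given an informant $I$ for the structure, (i) says that finitely many specified data occur in $I$. Conditions (ii) and (iii) say that no finite set of data from a certain decidable collection occurs in $I$. So realizing $\pi$ is a $\Sigma^0_2$ property of $I$, uniformly in $\pi$. Negative data are involved only in (iii), and only when $q>0$ and $b<\omega$. Hence the same is true of texts when $\pi$ is positive.

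Given a $\Sigma^0_2(X)$ table $\Gamma$, positive in the case of texts, let $R(I,e)$ say that the structure presented by $I$ realizes some $\pi$ with $(\pi,e)\in\Gamma$. This relation is $\Sigma^0_2(X)$, and Lemma~\ref{lem:guess} applies by (a) and (b).
\end{proof}

For learners of arbitrary complexity, we only need to assume that correct conjectures exist.

\begin{corollary}\label{cor:plain}
Suppose that every member of $\FrakA$ is $\sim$-equivalent to a computable structure. Then $\FrakA\in\InfEx_\sim$ if and only if every member has a separator, and $\FrakA\in\TxtEx_\sim$ if and only if every member has a positive separator. If $\FrakA$ is learnable and has finitely many isomorphism types, it has a computable learner.
\end{corollary}

\begin{proof}
A pattern that occurs in a table and is realized by $\A\in\FrakA$ is a separator for $\A$. Conversely, choose a separator and a correct conjecture for each isomorphism type in $\FrakA$. The resulting pairs form a table $\Gamma$, and Theorem~\ref{thm:main} applies with $X=\Gamma$. If there are finitely many types, $\Gamma$ is finite.
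\end{proof}

To compare this with finite separability, we trade the last entry of a pattern for finite embeddability.

\begin{proposition}\label{prop:limit}
A structure $\A\in\FrakA$ has a separator if and only if it realizes a pattern $\rho$ with last entry $\omega$ such that every $\B\in\FrakA$ that realizes $\rho$ and satisfies $\B\embedsFin\A$ is $\sim$-equivalent to $\A$. If $\A$ has no infinite class, one can require $q=0$ in $\rho$.
\end{proposition}

\begin{proof}
Let $\pi$ be a separator with last entry $b$, and fix marked classes for it in $\A$. Let $\rho$ record the exact size of each finite marked class and, for each infinite one, a lower bound greater than all finite entries of $\pi$. Suppose that $\B\embedsFin\A$ realizes $\rho$. Its marked classes meet the size requirements of $\pi$. If $b<\omega$, then $\B$ has as many marked classes of size greater than $b$ as $\A$ has classes of size greater than $b$. Since $\B\embedsFin\A$, it has no further class of size greater than $b$. So $\B$ realizes $\pi$, and $\B\sim\A$.

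Conversely, fix marked classes for $\rho$ in $\A$, and let $F$ consist of all the $C_i$ and of $l_j$ points from each $D_j$. Let $\pi$ be the pattern constructed from $F$ in the proof of Lemma~\ref{lem:pattern}(2). Every $\B$ that realizes $\pi$ realizes $\rho$, and $\B\embedsFin\A$ by parts (1) and (2) of that lemma. So $\pi$ is a separator.
\end{proof}

\begin{remark}
In~\cite{FKS}, a statement ``there are at least $i$ classes of size $k$'' that is true of $\A$ is called a \emph{component} of $\A$. Without infinite classes, Proposition~\ref{prop:limit} says that learnability up to isomorphism fails exactly when some $\A\in\FrakA$ shares each \emph{finite set} of its components with a nonisomorphic member $\B\embedsFin\A$. The notion of a limit of an infinite family in~\cite{FKS} should be read in this way. As printed in the arXiv version, it asks only that each single component be shared by infinitely many members, which is too weak. Indeed, let $\A$ have one class of each finite size. For $n\geq3$, obtain $\B_n$ by adding a second class of size $n$ and deleting the class of size $1$ if $n$ is odd, or of size $2$ if $n$ is even. Every $\B_n$ finitely embeds into $\A$, and each component of $\A$ belongs to infinitely many $\B_n$. Yet $(1,2;\,;\omega)$ separates $\A$ and $(n,n;\,;\omega)$ separates $\B_n$.
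\end{remark}

\subsection{The Exact Complexity of the Learners}

In this subsection $\sim$ is isomorphism. All our lower bounds for equivalence structures use one coding. For $S\subseteq\omega$, let $\E(S)$ have infinitely many classes of each positive even size, infinitely many classes of size $2n+1$ for each $n\in S$, and no other classes. For finite $F\subseteq\omega$, let $\pi_F$ be the positive pattern with $q=0$ and $b=\omega$ whose exact sizes are the numbers $2n+1$, $n\in F$. Then $\E(S)$ realizes $\pi_F$ if and only if $F\subseteq S$. Note also that every pattern realized by $\E(S)$ has last entry $\omega$.

\begin{lemma}\label{lem:E}
The structures $\E(W_e^{\emptyset'})$, $e\in\omega$, have uniformly computable copies.
\end{lemma}

\begin{proof}
Write $n\in W_e^{\emptyset'}$ as $\exists y\forall z\,P(e,n,y,z)$ with $P$ computable. For each $(n,y)$, create infinitely many classes of size $2n+1$, and add one point to each of them if a $z$ with $\neg P(e,n,y,z)$ is found. Create also infinitely many classes of each positive even size. Introduce the points in the order $0,1,2,\dots$, and assign each to its class when it is introduced.
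\end{proof}

We first compare arbitrary oracles. The coding below is modelled on the argument that the inference degrees of finite function learning are the Turing degrees; see~\cite{Fetal}.

\begin{thm}\label{thm:jump}
For all oracles $X$ and $Y$,
\[
X\text{-}\InfEx_\cong\subseteq Y\text{-}\InfEx_\cong\iff X'\leq_TY',
\]
and the same holds for texts. In particular, $X$ adds nothing to the power of computable learners if and only if $X$ is low.
\end{thm}

\begin{proof}
If $X'\leq_TY'$, every $\Sigma^0_2(X)$ table is $\Sigma^0_2(Y)$.

For the converse, let $Z\subseteq\omega$. Let $\FrakA_Z$ contain $\E(\set{3n})$ for $n\in Z$, and both $\E(\set{3n,3n+1})$ and $\E(\set{3n,3n+2})$ for $n\notin Z$. If $Z$ is $\Sigma^0_2(X)$, then $\FrakA_Z$ has a positive $\Sigma^0_2(X)$ table. It pairs $\pi_{\set{3n}}$ with an index of $\E(\set{3n})$ for $n\in Z$, and $\pi_{\set{3n+i}}$ with an index of $\E(\set{3n,3n+i})$ for all $n$ and $i=1,2$.

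Now let $\Gamma$ be any table for $\FrakA_Z$. If $n\in Z$, then $\E(\set{3n})$ realizes a pattern in $\Gamma$. If $n\notin Z$, it does not, because that pattern would be realized by the two nonisomorphic members $\E(\set{3n,3n+i})$. So if $\Gamma$ is $\Sigma^0_2(Y)$, then so is $Z$. The inclusion therefore implies that every $\Sigma^0_2(X)$ set is $\Sigma^0_2(Y)$. Applying this to $X'$ and its complement gives $X'\leq_TY'$.
\end{proof}

\begin{definition}
A \emph{list} of $\FrakA$ is a sequence $\A_i=\M_{f(i)}$, with $f$ computable, whose terms are the members of $\FrakA$ up to isomorphism. The family is \emph{listable} if it has a list. As in~\cite{FKS}, it is \emph{uniformly enumerable} if it has a list whose terms are pairwise nonisomorphic.
\end{definition}

\begin{corollary}\label{cor:list}
Let $(\A_i)$ be a list of $\FrakA$. Then $\FrakA\in X$-$\InfEx_\cong$ if and only if $X'$ computes a function assigning to each $i$ a separator for $\A_i$. The same holds for texts and positive separators.
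\end{corollary}

\begin{proof}
The relation ``$\A_i$ realizes $\pi$'' is $\Sigma^0_2$. So, given a $\Sigma^0_2(X)$ table, $X'$ can search it for a pattern realized by $\A_i$. Conversely, if $X'$ computes separators $\pi_i$, then $\set{(\pi_i,f(i)):i\in\omega}$ is a $\Sigma^0_2(X)$ table.
\end{proof}

It remains to see how hard separators can be to find. Given a sequence $(S_i)$ of sets, say that a finite $F\subseteq S_i$ \emph{selects} $S_i$ if $F\subseteq S_j$ implies $S_j=S_i$. A \emph{selector} is a function assigning to each $i$ the canonical index of such a set. We state the next lemma relative to an oracle, since we will use it again in Section~\ref{sec:general}.

\begin{lemma}\label{lem:sets}
Let $Z\subseteq\omega$.
\begin{enumerate}
\item There is a uniformly $\Sigma^0_2(Z)$ sequence of pairwise distinct sets that has a selector, and all of whose selectors $s$ satisfy $Z''\leq_Ts\oplus Z'$.
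\item There is a uniformly $\Sigma^0_2(Z)$ sequence that has a selector, and all of whose selectors $s$ satisfy $Z'''\leq_Ts\oplus Z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the fact that $\set{e:W_e^Y\text{ is finite}}\equiv_TY''$ for every $Y$. Throughout, $n$ ranges over $\omega$.

(1) Let $w_e=|W_e^Z|\leq\omega$, and take the sets
\begin{align*}
P_e&=\set{\pair{0,e,n+1}:n\in\omega},\\
Q_e&=\set{\pair{0,e,0}}\cup\set{\pair{0,e,n+1}:n\leq w_e<\omega}.
\end{align*}
They are uniformly $\Sigma^0_2(Z)$ and pairwise distinct, and sets with different subscripts are disjoint. The singleton $\set{\pair{0,e,0}}$ selects $Q_e$, and $\set{\pair{0,e,n+1}}$ selects $P_e$ for all large $n$.

Suppose that $F$ selects $P_e$. Then $F\not\subseteq Q_e$. Let $n$ be greatest such that $\pair{0,e,n+1}\in F$. It follows that $w_e<\omega$ if and only if $w_e<n$, and $Z'$ decides the latter.

(2) Let $v_e=|W_e^{Z'}|\leq\omega$, and add to the sequence of part (1) the sets
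\begin{align*}
R^0_e&=\set{\pair{1,e,2n}:n\leq v_e}\cup\set{\pair{1,e,2n+1}:n<v_e},\\
R^1_e&=\set{\pair{1,e,2n}:n<v_e}\cup\set{\pair{1,e,2n+1}:n\leq v_e}.
\end{align*}
These are uniformly c.e.\ in $Z'$, and $R^0_e\cup R^1_e$ is disjoint from all the other sets. If $v_e=\omega$, then $R^0_e=R^1_e$, and any singleton subset selects this set. If $v_e<\omega$, then $\set{\pair{1,e,2v_e+i}}$ selects $R^i_e$, and every set selecting $R^0_e$ contains $\pair{1,e,2v_e}$. So selectors exist, and from a selector $s$ we can compute, for each $e$, a number $n$ such that $v_e<\omega$ if and only if $v_e\leq n$. The latter is decided by $Z''$, and $Z''\leq_Ts\oplus Z'$ by part (1).
\end{proof}

\begin{thm}\label{thm:high}
Let $X$ be an oracle.
\begin{enumerate}
\item Every uniformly enumerable family in $\InfEx_\cong$ belongs to $X$-$\InfEx_\cong$ if and only if $X'\geq_T\emptyset''$.
\item Every listable family in $\InfEx_\cong$ belongs to $X$-$\InfEx_\cong$ if and only if $X'\geq_T\emptyset'''$.
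\end{enumerate}
The same holds for texts. In each case there is a single family, without infinite classes, that is learned by exactly the stated oracles.
\end{thm}

\begin{proof}
$(\Leftarrow)$: Let $(\A_i)$ be a list of a learnable family. Every $\A_i$ has a separator, which can be taken positive in the case of texts. If the list has no repetitions, then $\pi$ is a separator for $\A_i$ if and only if
\[
\A_i\text{ realizes }\pi\quad\text{and}\quad(\forall j\neq i)\,(\A_j\text{ does not realize }\pi).
\]
This is the conjunction of a $\Sigma^0_2$ and a $\Pi^0_2$ condition. So $\emptyset''$ finds separators of the required kind by searching, and Corollary~\ref{cor:list} applies.

Now allow repetitions. Since $\A_i$ has a separator, $\A_j\cong\A_i$ if and only if $\A_j$ realizes every pattern that $\A_i$ realizes. This is a $\Pi^0_3$ condition. Hence so is the statement that $\A_i$ realizes $\pi$ and that every $\A_j$ realizing $\pi$ is isomorphic to $\A_i$. Thus $\emptyset'''$ finds separators.

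\smallskip

$(\Rightarrow)$: Take the sequence $(S_i)$ from the corresponding part of Lemma~\ref{lem:sets}, with $Z=\emptyset$, and put $\A_i=\E(S_i)$. By Lemma~\ref{lem:E} this is a list, without repetitions in case (1). If $F$ selects $S_i$, then $\pi_F$ is a positive separator for $\A_i$. So the family is learnable, even from text.

Suppose that $X$ learns it, from informant or from text. Then $X'$ computes a separator $\pi_i$ for each $\A_i$. Using $\emptyset'$ we can find marked classes for $\pi_i$ in $\A_i$ and, since all classes are finite, their sizes. Let $F_i$ be the set of $n$ such that some marked class has size $2n+1$. Then $F_i\subseteq S_i$. If $F_i\subseteq S_j$, then $\A_j$ has infinitely many classes of the size of each marked class. As the last entry of $\pi_i$ is $\omega$, it follows that $\A_j$ realizes $\pi_i$. Hence $\A_j\cong\A_i$ and $S_j=S_i$. So $X'$ computes a selector, and Lemma~\ref{lem:sets} gives the conclusion.
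\end{proof}

Since $\emptyset'$ is high, this answers the question of~\cite{FKS}.

\begin{corollary}
Every uniformly enumerable family of equivalence structures in $\InfEx_\cong$ has a $\mathbf{0}'$-computable learner.
\end{corollary}

\section{Texts and Bi-embeddability}\label{sec:related}

It is shown in~\cite{FKS} that texts are as good as informants when there are no infinite classes. We can now identify exactly the structures that cause a difference, and keep the oracle fixed.

\begin{thm}
If no member of $\FrakA$ is critical, then for every $X$,
\[
\FrakA\in X\text{-}\InfEx_\sim\iff\FrakA\in X\text{-}\TxtEx_\sim.
\]
On the other hand, every critical structure belongs to a two-element family in $\InfEx_\cong\setminus\TxtEx_\cong$.
\end{thm}

\begin{proof}
Only the forward implication of the equivalence needs proof. Take the table obtained from a learner from informant in the proof of Theorem~\ref{thm:main}, and delete the patterns that are not positive. By the last sentence of Lemma~\ref{lem:pattern}(2), the verification of (a) still works.

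Let $\A$ be critical, with $r$ infinite classes, and let $l\geq1$ exceed the sizes of its finite classes. Let $\B$ be $\A$ with one more infinite class. Both have computable copies. The pattern that asks for $r+1$ classes of size at least $l$, with last entry $\omega$, separates $\B$. The pattern of Lemma~\ref{lem:pattern}(2), for $F=\emptyset$, separates $\A$, because every structure realizing it finitely embeds into $\A$ and $\B$ does not. However, a positive pattern realized by $\A$ has last entry $\omega$, since if $q=0$ the infinite classes are unmarked. So $\B$ realizes it too. Now apply Corollary~\ref{cor:plain}.
\end{proof}

For bi-embeddability, written $\approx$, the hypothesis of Corollary~\ref{cor:plain} is automatic.

\begin{corollary}
A family of equivalence structures, of any cardinality, belongs to $\InfEx_\approx$ if and only if each member $\A$ realizes a pattern all of whose realizations in the family are bi-embeddable with $\A$.
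\end{corollary}

\begin{proof}
A structure with infinitely many infinite classes is bi-embeddable with $[\omega:\omega]$. One with $r<\omega$ infinite classes and finite classes of unbounded size is bi-embeddable with the structure having $r$ infinite classes and one class of each finite size. Every other structure has a computable copy. So Corollary~\ref{cor:plain} applies.
\end{proof}

\section{Relation to Learning Arbitrary Structures}\label{sec:general}

We now allow any finite relational signature, and learn from informant up to isomorphism. A list is now any uniformly computable sequence $(\A_i)$, and the conjecture $i$ stands for $\A_i$. The lower bounds use learners only through locking pairs and the correctness of their limits, so they hold for every other choice of hypothesis space as well.

\begin{thm}\label{thm:general}
Let $X$ be an oracle.
\begin{enumerate}
\item $X$ learns every learnable finite family of computable structures if and only if $X\geq_T\emptyset'$.
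\item $X$ learns every learnable uniformly enumerable family if and only if $X\geq_T\emptyset'$ and $X'\geq_T\emptyset'''$.
\item $X$ learns every learnable listable family if and only if $X\geq_T\emptyset'$ and $X'\geq_T\emptyset^{(4)}$.
\end{enumerate}
The conditions are necessary already for graphs, and in (1) for one fixed pair of graphs.
\end{thm}

Part (1) answers Question~3.1 of~\cite{BS} negatively. Since some high degrees are strictly below $\mathbf{0}'$, it also shows that for graphs the learning power of an oracle is not determined by its jump.

Say that $\B$ \emph{imitates} $(\A,\bar a)$ if there is a tuple $\bar b$ such that every finite substructure of $\B$ containing $\bar b$ has an embedding into $\A$ that sends $\bar b$ to $\bar a$. For terms of a list this is a $\Sigma^0_3$ relation. Say that $\bar a$ \emph{isolates} $\A_i$ if every $\A_j$ that imitates $(\A_i,\bar a)$ is isomorphic to $\A_i$. The next lemma is an effective form of the criterion in~\cite[Theorem~4]{CR}. Its second part uses $\emptyset'$ in the same way as~\cite[Theorem~3.1]{BS}.

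\begin{lemma}\label{lem:isolate}
If $X$ learns the family listed by $(\A_i)$, then $X'$ computes a function $i\mapsto\bar a_i$ such that $\bar a_i$ isolates $\A_i$. If $X\geq_T\emptyset'$, the converse holds.
\end{lemma}

\begin{proof}
Let $M$ be an $X$-computable learner. Given $i$, the oracle $X'$ finds a locking pair $(\sigma,f)$ on $\A_i$. Let $\bar a_i$ enumerate $\range(f)$. Suppose that $\A_j$ imitates $(\A_i,\bar a_i)$ by means of $\bar b$. Composing $f$ with $\bar a_i\mapsto\bar b$ gives an interpretation $f'$ of $\sigma$ in $\A_j$. Any interpretation of some $\tau\supseteq\sigma$ in $\A_j$ that extends $f'$ can be composed with an embedding of its range into $\A_i$ to give one that extends $f$. So $(\sigma,f')$ is a locking pair on $\A_j$. By Lemma~\ref{lem:lock}, $M(\sigma)$ is correct for both structures, and $\A_j\cong\A_i$.

For the converse, let $R(I,i)$ say that the structure presented by $I$ imitates $(\A_i,\bar a_i)$. The relation $\bar a=\bar a_i$ is $\Sigma^0_2(X)$. Moreover, $\emptyset'$ decides whether a given finite structure embeds into $\A_i$ with $\bar b\mapsto\bar a$. So $R$ is $\Sigma^0_2(X)$, and Lemma~\ref{lem:guess} applies.
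\end{proof}

For the lower bounds we need an analogue of $\E(S)$ that is computable when $S$ is merely $\Sigma^0_3$. We hide a c.e.\ set among its one-point extensions. This device is due to Alaev~\cite{Ala} and was brought to learning in~\cite{BS}. For related codings at all levels, including an account of Harrison-Trainor's unfriendly jump inversion, see~\cite{AGZ}. Put
\begin{align*}
H&=\set{\pair{e,n}:n<|W_e|},\\
\I&=\set{H\cup\set{x}:x\notin H},\\
V_e&=H\cup\set{\pair{e,n}:n\in\omega,\ n\leq|W_e|}.
\end{align*}
The set $H$ is c.e., infinite, and coinfinite. The family $\I$ consists of the uniformly c.e.\ sets $H\cup\set{x\geq m:[m,x)\subseteq H}$, $m\in\omega$. The sets $V_e$ are also uniformly c.e. If $W_e$ is infinite then $V_e=H$, and otherwise $V_e\in\I$.

Let $\T(n,V)$ be the graph formed by one cycle of length $2n+3$ and, for each $x\in V$, one cycle of length $2x+4$, which we say \emph{codes} $x$. All these cycles pass through a common root and are otherwise disjoint. If $V\subseteq V'$, then $\T(n,V)$ is an induced subgraph of $\T(n,V')$. Let $\G(S)$ be the disjoint union of infinitely many copies of $\T(n,V)$ for all $n\in\omega$ and $V\in\I$, and of infinitely many copies of $\T(n,H)$ for all $n\in S$. Clearly $\G(S)\cong\G(S')$ only if $S=S'$. For a tuple $\bar a$ in $\G(S)$, let $F(\bar a)\subseteq S$ be the set of $n$ such that $\bar a$ meets a connected component of type $\T(n,H)$.

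\begin{lemma}\label{lem:G}
The following hold.
\begin{enumerate}
\item From a $\Sigma^0_3$ index of $S$ one can compute a copy of $\G(S)$, in which $\bar a\mapsto F(\bar a)$ is uniformly $\emptyset''$-computable.
\item If $F(\bar a)\subseteq S'$, then $\G(S')$ imitates $(\G(S),\bar a)$.
\item For every finite $F\subseteq S$ there is a tuple $\bar a$ such that $\G(S')$ imitates $(\G(S),\bar a)$ only if $F\subseteq S'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) From an enumeration of $V$ we build $\T(n,V)$ by attaching a cycle of new vertices whenever a number enters $V$. Choose a computable $g$ such that $n\in S$ if and only if $W_{g(n,y)}$ is infinite for some $y$. Build infinitely many copies of $\T(n,V)$ for all $n$ and $V\in\I$, and of $\T(n,V_{g(n,y)})$ for all $n$ and $y$. The result is a copy of $\G(S)$. A component has type $\T(n,H)$ exactly when it is of the second kind and $W_{g(n,y)}$ is infinite, which $\emptyset''$ decides.

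(2) The union of the components that meet $\bar a$ is isomorphic to a union of components of $\G(S')$. Let $\bar b$ be the image of $\bar a$. Every other component of $\G(S')$ embeds into some $\T(n,V)$ with $V\in\I$, and $\G(S)$ has infinitely many unused copies of each of these. So all of $\G(S')$ embeds into $\G(S)$ with $\bar b\mapsto\bar a$.

(3) For each $n\in F$, put into $\bar a$ the odd cycle and one even cycle of a component $\T(n,H)$. Suppose that $\G(S')$ imitates $(\G(S),\bar a)$ by means of $\bar b$. The entry of $\bar b$ corresponding to the root of that component has degree at least $4$ and lies on a cycle of length $2n+3$. So it is the root of a component $\T(n,V)$. For each $x\in V$, the cycle coding $x$ can be mapped onto a cycle of the same length through the root of $\T(n,H)$. Hence $V\subseteq H$, so $V=H$ and $n\in S'$.
\end{proof}

By Lemma~\ref{lem:G}(3), and Lemma~\ref{lem:isolate} with a sufficiently strong oracle, the list $(\G(S_i))$ is learnable whenever the uniformly $\Sigma^0_3$ sequence $(S_i)$ has a selector. In particular, $\set{\G(\set{n}):n\in\omega}$ is learnable.

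\begin{lemma}\label{lem:pair}
If $X$ learns the pair $\A=\G(\set{0})$, $\B=\G(\set{1})$, then $X\geq_T\emptyset'$.
\end{lemma}

\begin{proof}
Let $M$ be an $X$-computable learner for the pair, and fix a locking pair $(\sigma,f)$ on $\A$. Let $\A^-$ be the union of the finitely many components of $\A$ that meet $\range(f)$.

Given $j$, compute $e$ such that $W_e=\set{0}$ if $j\in\emptyset'$ and $W_e=\emptyset$ otherwise. Enlarge each component of $\A^-$ of type $\T(0,H)$ to $\T(0,V_e)$, and add a disjoint copy of $\B$. Call the result $\B_j$. Since $V_e\in\I$, we have $\B_j\cong\B$. Also $f$ interprets $\sigma$ in $\B_j$. We can build $\B_j$ computably, uniformly in $j$, while recording the component, cycle, and position of each vertex. In particular we can locate the vertices in $\range(f)$. After renaming finitely many vertices so that $f$ becomes the identity, we obtain a uniformly computable informant $I_j\supseteq\sigma$ for $\B_j$.

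The conjecture $M(\sigma)$ is correct for $\A$, so it is wrong for $\B_j$. Hence $X$ can find an initial segment $\tau\supseteq\sigma$ of $I_j$ with $M(\tau)\neq M(\sigma)$. We claim that $j\in\emptyset'$ if and only if $\tau$ mentions a vertex, other than the root, of a cycle coding $\pair{e,1}$ in an enlarged component. This condition is decidable, so the claim proves the lemma.

If $j\notin\emptyset'$, then $\pair{e,1}\notin V_e$, and there is no such cycle. If $j\in\emptyset'$, then $V_e=H\cup\set{\pair{e,1}}$. If $\tau$ mentioned no such vertex, then all the vertices it mentions would lie in the disjoint union of $\A^-$ and $\B$. This union embeds into $\A$ by a map that fixes $\A^-$. So $\tau$ would have an interpretation in $\A$ extending $f$, contrary to the choice of $(\sigma,f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
$(\Leftarrow)$: Let $(\A_i)$ list a learnable family. By Lemma~\ref{lem:isolate}, isolating tuples exist, and it suffices to compute them from $X'$. In (1) we may use a periodic list, and finitely many tuples suffice. In (2), $\bar a$ isolates $\A_i$ if and only if no $\A_j$ with $j\neq i$ imitates $(\A_i,\bar a)$. This is $\Pi^0_3$, so $\emptyset'''$ finds isolating tuples. In (3), the existence of isolating tuples implies that $\A_j\cong\A_i$ if and only if $\A_j$ imitates $(\A_i,\bar c)$ for every $\bar c$. This is $\Pi^0_4$. Hence ``$\bar a$ isolates $\A_i$'' is $\Pi^0_4$ too, and $\emptyset^{(4)}$ finds isolating tuples.

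\smallskip

$(\Rightarrow)$: The pair of Lemma~\ref{lem:pair} is contained in the learnable uniformly enumerable family $\set{\G(\set{n}):n\in\omega}$. So in all three cases $X\geq_T\emptyset'$, and hence $X'\geq_T\emptyset''$. This proves (1).

For (2) and (3), take the sequence $(S_i)$ from part (1) or part (2) of Lemma~\ref{lem:sets}, respectively, with $Z=\emptyset'$. It is uniformly $\Sigma^0_3$ and has a selector. So $(\G(S_i))$ lists a learnable family, without repetitions in the first case. If $X$ learns this family, then $X'$ computes isolating tuples $\bar a_i$. By Lemma~\ref{lem:G}(1), it also computes the sets $F(\bar a_i)$. By Lemma~\ref{lem:G}(2), $F(\bar a_i)$ selects $S_i$. Thus $X'$ computes both a selector and $Z'$. Lemma~\ref{lem:sets} now gives $X'\geq_T\emptyset'''$ in the first case and $X'\geq_T\emptyset^{(4)}$ in the second.
\end{proof}

\appendix

\section{Locking Pairs and Least Witnesses}\label{app}

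\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Suppose that there is no locking pair. We build sequences $\sigma_n$ with interpretations $f_n$ in $\A$, starting from the empty ones. Given $(\sigma_n,f_n)$, choose $\tau\supseteq\sigma_n$ with an interpretation $g\supseteq f_n$ such that $M(\tau)\neq M(\sigma_n)$. Extend $g$ to a finite injection $f_{n+1}$ whose domain and range both contain $n$. Obtain $\sigma_{n+1}$ by appending to $\tau$ all data of the permitted kind about the domain of $f_{n+1}$ that $f_{n+1}$ makes true. Every $x$ in that domain is then mentioned, through the datum about $(x,\dots,x)$.

The union of the $f_n$ is a permutation of $\omega$. The union of the $\sigma_n$ is an informant, or a text, for the copy of $\A$ obtained by pulling back along this permutation. On it $M$ changes its mind infinitely often, a contradiction.

Now let $(\sigma,f)$ be a locking pair. Extend $f$ to a permutation of $\omega$, and extend $\sigma$ to an informant, or a text, for the pullback of $\A$. Every initial segment beyond $\sigma$ has an interpretation in $\A$ extending $f$. So $M$ converges to $M(\sigma)$ on this presentation, and $M(\sigma)$ is correct.
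\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Write $R(I,e)$ as $\exists w\forall s\,Q(I[s],e,w)$ with $Q$ computable in $X$. On input $I[t]$, find the least $\pair{e,w}\leq t$ such that $Q(I[s],e,w)$ holds for all $s\leq t$, and output $e$. If there is no such pair, output $?$. When $I$ presents a copy of a member of $\FrakA$, there is a least pair $\pair{e,w}$ that passes the test for all $s$. Each smaller pair is eventually rejected forever. So the learner converges to $e$, which satisfies $R(I,e)$ and is therefore correct.
\end{proof}

\end{document}
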